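\documentclass[12pt]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathsf E}
\newcommand{\Prob}{\mathsf P}
\newcommand{\one}{\mathbf 1}
\newcommand{\BR}{\operatorname{BR}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Exact Obedience and Full Implementation with Few Populations\\ in Paramonotone Nonatomic Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider symmetric nonatomic Bayesian games with finitely many actions and states and continuous payoffs. Koessler, Scarsini and Tomala showed that, under a strictly concave potential, direct recommendations to finitely many populations fully implement a Bayes correlated equilibrium if it has finite support and rational flows, and do so approximately otherwise. We strengthen this theorem. In a strictly monotone game, with or without a potential, every finitely supported Bayes correlated equilibrium can be modified on an event of probability $\eta$ so that it becomes both the obedient outcome and the unique equilibrium outcome of a direct information structure. For a fixed game and target, $O(\log(1/\eta)/\log\log(1/\eta))$ populations suffice, and an entry game shows that this order is optimal. In paramonotone games, which include all games with a concave potential, the result holds once flows that generate the same payoff differences are identified. We also characterize, without any monotonicity assumption, the exact equilibrium outcomes of finite information structures.

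\medskip\noindent\textsc{Keywords}: Bayes correlated equilibrium, congestion games, full implementation, information design, monotone games, nonatomic games.
\end{abstract}

\section{Introduction}

In a nonatomic game, behavior is summarized by a distribution over actions, called a flow profile. When payoffs depend on an unknown state, the distributions of flows that respect obedience are the Bayes correlated Wardrop equilibria (BCWE) of \citet{KSTa}. A designer who targets one of them must choose an information structure. Implementation is \emph{partial} if some Bayesian Wardrop equilibrium (BWE) then yields the target, and \emph{full} if all of them do.

\citet{KSTb}, henceforth KST, let the designer split the players into finitely many populations and recommend one action to each population. Their main result, Theorem~5.5, assumes a strictly concave potential in every state. A finitely supported BCWE whose flows have common denominator $q$ is fully implemented with $q$ equal populations. Any other BCWE is first rounded. The unique equilibrium outcome is then close to the target, but obedience is only an approximate equilibrium, and the exact equilibrium is not identified. This paper asks whether the potential and rationality are needed, whether obedience can be exact, and how many populations are required.

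We begin with partial implementation in an arbitrary game. An outcome is induced exactly by some finite information structure if and only if it has finite support and its flows are an average of rational flows that are obedient at the payoffs of that outcome (Theorem~\ref{th:exact}). Direct structures always suffice. The condition holds for many irrational outcomes. It fails for the optimum of the entry game of KST under a uniform prior, which therefore no finite structure attains.

Our main result concerns full implementation (Theorem~\ref{th:main}). Every strictly monotone game has a BCWE $\nu$ with the following property. For every finitely supported BCWE $\mu$ and every $\eta\in(0,1)$, the mixture $(1-\eta)\mu+\eta\nu$ is the unique equilibrium outcome of a direct structure, and obedience is an exact equilibrium that induces it. The flows of $\mu$ are not rounded. The number of populations is
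\[
O\!\left(\frac{\log(1/\eta)}{\log\log(1/\eta)}\right),
\]
with a constant that depends on the game and on $\mu$. The conclusion of Theorem~5.5 of KST follows for all BCWE, without a potential and with exact obedience (Corollaries~\ref{co:exact} and~\ref{co:designer}). In the entry game this order cannot be improved (Theorem~\ref{th:lower}).

We prove the main result for the larger class of paramonotone games, which contains all games with a weakly concave potential. There it holds up to flows that generate the same payoff differences. In congestion games with strictly increasing costs, on any network, it implements the distribution of resource loads. In Cournot games with strictly decreasing inverse demand, it implements the distribution of total output. For weakly concave potentials, Theorem~5.9 of KST implements the expected total payoff.

\subsection{Related Literature}

BCWE is the nonatomic counterpart of the solution concept of \citet{BM}. The finite information structures used here are due to \citet{WAO}. Other work on routing, such as \citet{CAC}, lets the designer send a message to any fraction of the players, so that counting populations is not an issue. We use that model as a proof device. KST report related implementation results with infinite structures in \citet[Chapter~5]{Mas}. For binary-action supermodular games, \citet{MOT} obtain full implementation with indirect structures.

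Uniqueness arguments based on monotonicity are classical: see \citet{Daf} for traffic, \citet{HS} for population games and \citet{Ui} for Bayesian games. Lemma~\ref{le:unique} is such an argument. Paramonotonicity comes from the theory of variational inequalities \citep{CIZ}. Our main tool, Proposition~\ref{pr:reduction}, replaces groups of tied actions by fixed mixed actions. It is in the spirit of the dual reduction of \citet{Mye} and the retracts of \citet{KS}. Ties in Bayes correlated equilibria of finite games are also central in \citet{DR}. What we show is that in paramonotone games the reduction loses nothing that affects payoff differences.

The necessity part of Theorem~\ref{th:exact} uses the rationality of solutions of integer linear systems, as in the tiling theorem of \citet{Dehn}. That binary matrices of order $n$ can encode numbers of size $n^{\Theta(n)}$ is known from \citet{AV}, and was applied to matrix games by \citet{HIPT}. A recent preprint \citep{PD} realizes any prescribed denominator $q$ with a binary matrix of order $O(\log q/\log\log q)$. We claim no novelty for this scale. We need a single partition of the players that serves several flow profiles at once, and we construct it directly in Lemma~\ref{le:fair}.

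\subsection{Organization of the Paper}

Section~\ref{se:model} recalls the model and Section~\ref{se:examples} gives two examples. Section~\ref{se:partial} treats partial implementation, and Section~\ref{se:full} proves the main theorem. Section~\ref{se:lower} contains the lower bound. The Appendix lists the main symbols.

\subsection{Notation}

We write $\Delta(F)$ for the probability measures on $F$, and $\ip{\cdot}{\cdot}$ for the Euclidean inner product. For $x\ge1$, let
\[
\Lambda(x)=\min\{m\in\mathbb N: m\ge2,\ m^m\ge x\}.
\]
Then $\Lambda(x)\sim\log x/\log\log x$ as $x\to\infty$, and $\Lambda(xx')\le\Lambda(x)+\Lambda(x')$.

\section{The Model}\label{se:model}

The model is that of KST. A \emph{basic game} $\Gamma$ has a unit mass of players, a finite action set $A$, a finite state set $\Theta$ and a full-support prior $p$. The set of flow profiles is $Y=\Delta(A)$. Payoffs are given by a continuous map $u=(u_a)_{a\in A}\colon Y\times\Theta\to\mathbb R^A$. An \emph{outcome} is a map $\mu\colon\Theta\to\Delta(Y)$, which we identify with the joint law of the state and the flow profile.

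\begin{definition}
An outcome $\mu$ is a \emph{BCWE} if, for all $a,b\in A$,
\[
D_{ab}(\mu):=\int y_a\,[u_a(y,\theta)-u_b(y,\theta)]\,d\mu(\theta,y)\ge0 .
\]
\end{definition}

These constraints are linear, so the set of BCWE is convex.

\begin{definition}
An \emph{information structure} consists of populations $k=1,\dots,K$ with sizes $\gamma^k>0$ that sum to one, finite type sets $T^k$, and a map $\pi\colon\Theta\to\Delta(\prod_kT^k)$. It is \emph{direct} if $T^k=A$ for every $k$.
\end{definition}

A profile $\tau$ is drawn from $\pi(\cdot\mid\theta)$, and all members of population $k$ observe $\tau^k$. Let $T$ be the disjoint union of the sets $T^k$. For $t\in T^k$, let $\one_t$ be the indicator of the event $\tau^k=t$. An \emph{interim flow profile} $X$ assigns to each $t\in T^k$ a vector $X_t\in\mathbb R_+^A$ of total mass $\gamma^k$. The total flow is $y(\tau)=\sum_t\one_tX_t$, and the outcome of $X$ is the law of $(\theta,y(\tau))$.

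\begin{definition}
An interim flow profile $X$ is a \emph{BWE} if, for all $t\in T$ and $a,b\in A$,
\begin{equation}\label{eq:BWE}
X_{t,a}>0\implies\E\big[\one_t\,\big(u_a(y(\tau),\theta)-u_b(y(\tau),\theta)\big)\big]\ge0 .
\end{equation}
A structure \emph{fully implements} $\mu$ if $\mu$ is its only BWE outcome. In a direct structure, the \emph{obedient} profile is the one in which each population plays its type.
\end{definition}

Let $\mu$ have finite support $S\subset\Theta\times Y$. We write $s=(\theta_s,y^s)$ for a point of $S$ and $\mu_s$ for its probability. An \emph{array} is a list $x=(x^s)_{s\in S}\in Y^S$, and $(y^s)_{s\in S}$ is the \emph{array of $\mu$}.

\begin{definition}
An array $x$ is \emph{obedient for $\mu$} if, for all $a,b\in A$,
\[
D_{ab}(\mu,x):=\sum_{s\in S}\mu_s\,x^s_a\,[u_a(y^s,\theta_s)-u_b(y^s,\theta_s)]\ge0 .
\]
\end{definition}

Payoffs are evaluated here at $y^s$, not at $x^s$. The inequalities say that a population that is told $a$ with probability $x^s_a$ at $s$ is willing to obey, as long as total flows follow $\mu$.

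\section{Examples}\label{se:examples}

The first example shows what is gained from unequal populations. The second will provide our negative results.

\begin{example}[Unequal populations]\label{ex:unequal}
Suppose that a mass of exactly $3/8$ must be told $a$, and that each player must be told $a$ with probability $3/8$. This requires eight populations if they are equal. Take instead five populations, of sizes $3/8$, $2/8$, $1/8$, $1/8$ and $1/8$. With probability $3/8$, select the first. With probability $3/8$, select the second together with a uniformly chosen small one. With probability $1/4$, select the three small ones. Both requirements are met.
\end{example}

\begin{example}[Market entry]\label{ex:entry}
This is Example~3.2 of KST. The cost $\theta\in\{0,1\}$ equals $1$ with probability $\xi^2$, where $\xi\in(0,1)$. If a mass $z$ of firms stays out, entering pays $z-\theta$ and staying out pays $0$. Put
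\[
z_\theta=\frac{\theta+\xi}{2},\qquad V^*=\frac{\xi(1-\xi)}2 .
\]
Total profit can be written as
\[
(1-z)(z-\theta)=\frac{(\theta-\xi)^2}{4\xi}-\frac{(z-z_\theta)^2}{\xi}-\Big(\frac1\xi-1\Big)z(\theta-z).
\]
The first term has expectation $V^*$, and obedience of the firms that stay out means $\E[z(\theta-z)]\ge0$. Hence every BCWE with expected total profit $V$ satisfies
\begin{equation}\label{eq:loss}
\E[(z-z_\theta)^2]\le V^*-V .
\end{equation}
For all real $w_0,w_1$,
\begin{equation}\label{eq:ratio}
\E[w_\theta(\theta-z_\theta)]=V^*\,[\xi w_1-(1+\xi)w_0],
\end{equation}
and this vanishes at $w_\theta=z_\theta$. So the outcome $\mu^*$ given by $z=z_\theta$ has profit $V^*>0$, and it is the unique profit-maximizing BCWE. KST implement it exactly when $\xi$ is rational. We will see that it cannot be implemented exactly for any other $\xi$.
\end{example}

\section{Partial Implementation}\label{se:partial}

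The next theorem describes the exact equilibrium outcomes of finite information structures. It holds for every basic game.

\begin{theorem}\label{th:exact}
For an outcome $\mu$, the following are equivalent.
\begin{enumerate}
\item[(i)] $\mu$ is a BWE outcome of some information structure.
\item[(ii)] $\mu$ has finite support $S$, and its array is a convex combination of rational arrays that are obedient for $\mu$.
\item[(iii)] In some direct structure, the obedient profile is a BWE with outcome $\mu$.
\end{enumerate}
If (ii) holds with $J$ arrays whose entries are multiples of $1/q$ and whose positive entries are at least $\rho$, then $50J|S||A|\Lambda(q)/\rho^2$ populations suffice in (iii).
\end{theorem}

The case $J=1$ is the rational case of KST. For fixed $|S|$, $|A|$ and $\rho$, their $q$ populations are replaced by $O(\log q/\log\log q)$.

Rationality is not necessary. Suppose that $\mu$ has finite support and that $D_{ab}(\mu)>0$ whenever $a$ is used and $b\ne a$. Then all nearby arrays with the same zero entries are obedient, so (ii) holds.

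Rationality cannot simply be dropped either. In Example~\ref{ex:entry}, identify an array with the probabilities $(w_0,w_1)$ of being told to stay out. Obedience makes \eqref{eq:ratio} nonnegative, and \eqref{eq:ratio} is zero for the array of $\mu^*$. It is therefore zero for every array that has positive weight in (ii). One of these has $w_1>0$, so $\xi/(1+\xi)=w_0/w_1$ is rational. Thus $\mu^*$ is a BWE outcome if and only if $\xi$ is rational.

The proof rests on a general version of Example~\ref{ex:unequal}.

\begin{lemma}\label{le:fair}
Let $x\in Y^S$ have entries that are multiples of $1/q$, and positive entries at least $\rho$. There are $K\le50|S||A|\Lambda(q)/\rho^2$ positive sizes $\gamma^k$ that sum to one and, for each $s\in S$, a random profile $\tau\in A^K$ such that, for all $a$ and $k$,
\[
\sum_{j:\,\tau^j=a}\gamma^j=x^s_a\ \text{ surely},\qquad \Prob(\tau^k=a)=x^s_a .
\]
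\end{lemma}

\begin{proof}
Let $m$ be the least power of two with $m\ge\Lambda(q)$. Then $2\le m<2\Lambda(q)$ and $q\le m^m$.

\begin{claim}\label{cl:gadget}
There are $N\le6m$, a vector $g\in\mathbb Z^N$ and a random vector $w\in\{-1,0,1\}^N$ such that $\E[w]=0$ and $\ip wg\equiv1\pmod q$ surely.
\end{claim}

\begin{proof}[Proof of Claim~\ref{cl:gadget}]
Let $H$ be Sylvester's $m\times m$ matrix, which has entries $\pm1$ and satisfies $H^{\top}H=mI$. Choose $d$ with $m^{d-1}\le q<m^d$, so that $d-1\le m$. Put $r_j=\lfloor q/m^j\rfloor$ and $c_j=r_{j-1}-mr_j$. Then $0\le c_j<m$ and $q=\sum_{j=1}^dm^{j-1}c_j$.

Introduce formal basis vectors, each with an integer \emph{value}. The vector $\mathbf e$ has value $1$. For $1\le j<d$, the vector $\mathbf r_j$ has value $r_j$. For $1\le l\le m$, the vector $\mathbf f_l$ has value $\sum_{j=1}^{d-1}H_{lj}r_j$. Extend values linearly, and let $\mathbf r_0$ be the zero vector, whose value is congruent to $r_0=q$. Define
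\begin{align*}
Q_l&=\mathbf f_l-\textstyle\sum_{j=1}^{d-1}H_{lj}\mathbf r_j&&(1\le l\le m),\\
P_j&=\textstyle\sum_lH_{lj}\mathbf f_l+c_j\mathbf e-\mathbf r_{j-1}&&(1\le j<d),\\
P_d&=c_d\mathbf e-\mathbf r_{d-1}.
\end{align*}
Since $H^\top H=mI$, all these vectors have value $0$ modulo $q$. For the same reason, $P_j-\sum_lH_{lj}Q_l=m\mathbf r_j+c_j\mathbf e-\mathbf r_{j-1}$ for $j<d$. A telescoping sum gives
\[
q\,\mathbf e=m^{d-1}P_d+\sum_{j=1}^{d-1}m^{j-1}\Big(P_j-\sum_lH_{lj}Q_l\Big).
\]
Hence $\mathbf e=\sum_i\alpha_iV_i$, where each $V_i$ is some $\pm P_j$ or $\pm Q_l$, each $\alpha_i$ is nonnegative, and
\[
\sum_i\alpha_i=\frac1q\Big(m^{d-1}+(m+1)\sum_{j=1}^{d-1}m^{j-1}\Big)\le1+\frac{m+1}{m-1}\le4 .
\]
Let $W=\mathbf e-4V_i$ with probability $\alpha_i/4$, and $W=\mathbf e$ with the remaining probability. Then $\E[W]=0$, and $W$ has value $1$ modulo $q$. Its coefficients on the $\mathbf r_j$ and the $\mathbf f_l$ lie in $\{-4,0,4\}$. Its coefficient $W_{\mathbf e}$ on $\mathbf e$ is an integer with $|W_{\mathbf e}|\le4m$.

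Give each of the at most $2m$ basis vectors $\mathbf r_j,\mathbf f_l$ one coordinate. On it, let $g$ be four times the value of that vector and let $w$ be one fourth of its coefficient in $W$. Add $4m$ coordinates on which $g$ equals $1$. Let $w$ equal the sign of $W_{\mathbf e}$ on a uniformly chosen set of $|W_{\mathbf e}|$ of them, and $0$ on the others. Then $\ip wg$ is the value of $W$, and $\E[w]=0$.
\end{proof}

We now define the populations. For each $s$, fix an action $a_s$ with $x^s_{a_s}>0$. Create a \emph{pair} of populations for each index $(s,a,i,h)$ with $a\ne a_s$, $x^s_a>0$, $1\le i\le N$ and $1\le h\le\lceil1/\rho\rceil$. The number $L$ of paired populations is at most $24|S||A|m/\rho$. Let $K=\lfloor L/\rho\rfloor+1$, which exceeds $L$ and satisfies the stated bound.

Measure mass in units of $1/K$, and let $\zeta_{s,a,i}\in[0,1)$ be the fractional part of $Kx^s_ag_i$. The pair $(s,a,i,h)$ has a plus member of size $1+\zeta_{s,a,i}$ and a minus member of size $1-\zeta_{s,a,i}$. The other $K-L$ populations have size $1$.

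Fix $s$. Draw $w$, and independently draw $h$ uniformly. \emph{Split} each pair $(s,a,i,h)$ with $w_i\ne0$: the member with the sign of $w_i$ is told $a$, and the other member is told $a_s$. Let $\kappa$ be the probability that a given pair, with second index $a$, is split. If its first index is not $s$, then $\kappa=0$. Otherwise $x^s_a,x^s_{a_s}\ge\rho$ and $\kappa\le\rho\le1/2$. When the pair is not split, both members are told the same action $c$, drawn with probability
\[
\frac{x^s_c-(\kappa/2)\,\one\{c\in\{a,a_s\}\}}{1-\kappa}\ge0 .
\]
Since $\E[w_i]=0$, a member of a split pair is equally likely to be told $a$ or $a_s$. So every paired population is told $c$ with total probability $x^s_c$.

Let $L_c$ be the mass of the paired populations that are told $c$. We check that $Kx^s_c-L_c$ is a nonnegative integer. It is zero if $x^s_c=0$. If $x^s_c>0$, it is nonnegative because $L_c\le L\le K\rho$. If in addition $c\ne a_s$, then
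\[
L_c\equiv\sum_iw_i\zeta_{s,c,i}\equiv Kx^s_c\ip wg\equiv Kx^s_c\pmod1,
\]
because $qx^s_c$ is an integer. Finally, the numbers $Kx^s_c-L_c$ sum to $K-L$, so the one for $a_s$ is an integer too.

Assign the unpaired populations uniformly at random, so that exactly $Kx^s_c-L_c$ of them are told $c$. The total mass told $c$ is then $Kx^s_c$. As $\E[L_c]=Lx^s_c$, each unpaired population is told $c$ with probability $x^s_c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:exact}]
Clearly (iii) implies (i).

Assume (ii), and write $y^s=\sum_{j=1}^J\lambda_jx^s_j$ with positive weights $\lambda_j$. Divide the players into groups of masses $\lambda_j$, and subdivide group $j$ by applying Lemma~\ref{le:fair} to $x_j$. Given the state, draw $s$ according to $\mu$ and run the lottery for $s$ in each group. The obedient total flow is exactly $y^s$. For a population of group $j$ that is told $a$, the expectation in \eqref{eq:BWE} equals $D_{ab}(\mu,x_j)\ge0$. This proves (iii) and the bound.

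Assume (i), and let $X$ be a BWE with outcome $\mu$. Discard the types of probability zero. Each pair $\omega=(\theta,\tau)$ of positive probability determines a point $s(\omega)=(\theta,y(\tau))$, and these points form the finite support $S$. Consider all pairs $(X',x)\in\mathbb R_+^{T\times A}\times Y^S$ such that
\[
X'_{t,a}=0\ \text{ whenever }X_{t,a}=0,\qquad\sum_t\one_t(\omega)X'_t=x^{s(\omega)}\ \text{ for every such }\omega .
\]
We do not require $X'$ to respect the population sizes. These pairs form a bounded polyhedron defined by constraints with integer coefficients, so its vertices are rational. It contains $(X,(y^s)_s)$, which is therefore a convex combination of rational vertices. Every point $(X',x)$ of the polyhedron satisfies
\[
D_{ab}(\mu,x)=\sum_tX'_{t,a}\,\E\big[\one_t\,\big(u_a(y(\tau),\theta)-u_b(y(\tau),\theta)\big)\big]\ge0
\]
by \eqref{eq:BWE}. This proves (ii).
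\end{proof}

\section{Paramonotone Games and Full Implementation}\label{se:full}

\subsection{Paramonotone Games}

Two flow profiles $y,z$ are \emph{equivalent in state $\theta$} if all coordinates of $u(y,\theta)-u(z,\theta)$ are equal, that is, if $y$ and $z$ generate the same payoff differences. Two finitely supported outcomes are \emph{equivalent} if, in each state, they give the same probability to each equivalence class.

\begin{definition}
A basic game is \emph{paramonotone} if, for all $\theta\in\Theta$ and $y,z\in Y$,
\begin{equation}\label{eq:mono}
\ip{y-z}{u(y,\theta)-u(z,\theta)}\le0,
\end{equation}
with equality only if $y$ and $z$ are equivalent in state $\theta$. It is \emph{strictly monotone} if \eqref{eq:mono} holds strictly whenever $y\ne z$.
\end{definition}

Equivalent flows always give equality in \eqref{eq:mono}. So a strictly monotone game is paramonotone, and its equivalence classes are singletons. Recall that a \emph{potential} in state $\theta$ is a $C^1$ function $\Phi_\theta$ on a neighborhood of $Y$ whose gradient on $Y$ is $u(\cdot,\theta)$.

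\begin{lemma}\label{le:potential}
If each state has a potential that is concave on $Y$, the game is paramonotone. If these potentials are strictly concave on $Y$, it is strictly monotone. If they are concave on an open convex neighborhood of $Y$, equivalent flows have the same payoff vector.
\end{lemma}

\begin{proof}
Omit $\theta$. Concavity gives $\Phi(z)\le\Phi(y)+\ip{u(y)}{z-y}$, and the same inequality with $y$ and $z$ exchanged. Their sum is \eqref{eq:mono}, and it is strict for $y\ne z$ under strict concavity. If \eqref{eq:mono} is an equality, so are both inequalities. Then $z$ maximizes $\Phi-\ip{u(y)}{\cdot}$ on $Y$, and $y$ maximizes $\Phi-\ip{u(z)}{\cdot}$ on $Y$. With $g=u(z)-u(y)$, the first-order conditions read $\ip zg=\max_ag_a$ and $\ip yg=\min_ag_a$. Since $\ip{z-y}g=0$, the vector $g$ is constant. Under the last hypothesis, $z$ is a maximizer on an open set, so $g=0$.
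\end{proof}

In a congestion game with resource costs $c_e$, the left side of \eqref{eq:mono} is
\[
-\sum_e(x_e-x'_e)\,[c_e(x_e,\theta)-c_e(x'_e,\theta)],
\]
where $x$ and $x'$ are the loads induced by $y$ and $z$. With strictly increasing costs, the game is paramonotone, and two flows are equivalent exactly when they induce the same loads. Likewise, a Cournot game with strictly decreasing inverse demand is paramonotone, and two flows are equivalent exactly when they have the same total output.

A strictly monotone game need not have a potential. Take $A=\mathbb Z/3\mathbb Z$, any constants $b_a(\theta)$, and
\[
u_a(y,\theta)=b_a(\theta)-y_a+y_{a+1}-y_{a-1}.
\]
The left side of \eqref{eq:mono} is $-\|y-z\|^2$, while the line integral of $u$ around the boundary of $Y$ is $\pm3$.

We will use an auxiliary model in which a message can reach any fraction of the players. A \emph{message system} consists of a finite probability space $\Omega$ with full support, a random state $\theta$ on $\Omega$ with law $p$, and finitely many functions $\ell_t\colon\Omega\to\mathbb R_+$ that sum to one. The number $\ell_t(\omega)$ is the fraction of players who receive message $t$. A strategy assigns some $\sigma_t\in Y$ to each message and yields the random flow $z=\sum_t\ell_t\sigma_t$. The \emph{best replies} of $t$ are the maximizers of $b\mapsto\E[\ell_tu_b(z,\theta)]$. A strategy is an \emph{equilibrium} if each $\sigma_t$ is supported on the best replies of $t$.

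Equilibria exist by Kakutani's theorem. The outcome $\mu$ of an equilibrium is a finitely supported BCWE, because
\begin{equation}\label{eq:slack}
D_{ab}(\mu)=\sum_t\sigma_{t,a}\,\E\big[\ell_t\,\big(u_a(z,\theta)-u_b(z,\theta)\big)\big]
\end{equation}
is a sum of nonnegative terms. Conversely, a BCWE with finite support $S$ is an equilibrium outcome of its \emph{recommendation system}, in which $\Omega=S$ and $\ell_a(s)=y^s_a$ for $a\in A$. An information structure is the message system with $\ell_t=\gamma^k\one_t$ for $t\in T^k$, and its BWE are the equilibria of that system, with $X_t=\gamma^k\sigma_t$.

\begin{lemma}\label{le:unique}
In a paramonotone game, any two equilibria of a message system have equivalent flows at every point of $\Omega$.
\end{lemma}

\begin{proof}
Let $z$ and $z'$ be the two flows. Summing the equilibrium conditions over messages gives $\E\ip{z-z'}{u(z,\theta)}\ge0$ and $\E\ip{z'-z}{u(z',\theta)}\ge0$. Adding these inequalities shows that \eqref{eq:mono} is an equality at every point of $\Omega$.
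\end{proof}

\subsection{Full Implementation}

Lemma~\ref{le:unique} and Theorem~\ref{th:exact} settle exact full implementation in strictly monotone games.

\begin{corollary}\label{co:exact}
In a strictly monotone game, an outcome is fully implemented by some information structure if and only if it satisfies condition (ii) of Theorem~\ref{th:exact}. The structure can then be taken direct, with obedience as a BWE.
\end{corollary}

Our main theorem shows that a perturbation of arbitrarily small probability makes this condition hold, and that few populations are then needed.

\begin{theorem}\label{th:main}
Every paramonotone game has a finitely supported BCWE $\nu$ with the following property. For each finitely supported BCWE $\mu$, there are an equivalent finitely supported BCWE $\mu'$ and a constant $C$ such that, for every $\eta\in(0,1)$, some direct structure with at most $C\Lambda(1/\eta)$ populations satisfies:
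\begin{enumerate}
\item[(a)] the obedient profile is a BWE, and its outcome is $(1-\eta)\mu'+\eta\nu$;
\item[(b)] in every BWE, the total flow is almost surely equivalent to the obedient one.
\end{enumerate}
If the game is strictly monotone, then $\mu'=\mu$ and the structure fully implements $(1-\eta)\mu+\eta\nu$.
\end{theorem}

The idea is to use $\nu$ to create slack in the obedience constraints, so that all nearby rational arrays become obedient. The obstacle is that some constraints may bind in every BCWE. If such a constraint held through a cancellation between gains and losses, as in \eqref{eq:ratio}, nearby arrays would violate it. The next proposition shows that, after passing to an equivalent outcome, each constraint can either be made slack or holds term by term.

\begin{proposition}\label{pr:reduction}
Let the game be paramonotone. There are disjoint nonempty sets $B_1,\dots,B_r\subseteq A$ and mixed actions $\beta_i\in\Delta(B_i)$, with convex hull $Z$, such that:
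\begin{enumerate}
\item[(1)] actions in the same set $B_i$ have the same payoff in every state and at every flow in $Z$;
\item[(2)] every message system has an equilibrium with $\sigma_t\in Z$ for all $t$;
\item[(3)] some finitely supported BCWE $\nu$ has all its flows in $Z$ and satisfies $D_{ab}(\nu)>0$ whenever $\beta_{i,a}>0$ and $b\notin B_i$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\mathcal S_0\subseteq\Theta\times Y$ be the union of the supports of all finitely supported BCWE, and let $\mathcal S$ be its closure. A \emph{belief} is a nonzero, nonnegative, finitely supported measure $v$ on $\Theta\times Y$. Let $\BR(v)$ be the set of maximizers of $b\mapsto\int u_b\,dv$. Define $B_1,\dots,B_r$ as the inclusion-minimal sets among the sets $\BR(v)$, where $v$ ranges over beliefs on $\mathcal S_0$. Choose beliefs $v_i$ on $\mathcal S_0$ with $\BR(v_i)=B_i$.

\begin{claim}\label{cl:ties}
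The sets $B_i$ are disjoint. Actions in the same $B_i$ have the same payoff at every point of $\mathcal S$. For every belief $v$ on $\mathcal S$, the set $\BR(v)$ contains some $B_i$.
\end{claim}

\begin{proof}[Proof of Claim~\ref{cl:ties}]
If $B_i$ and $B_j$ intersect, then $\BR(v_i+v_j)=B_i\cap B_j$, and minimality gives $B_i=B_j$.

Let $s\in\mathcal S_0$, and add to $v_i$ a small mass at $s$. The best replies to the new belief form a subset of $B_i$, hence all of $B_i$ by minimality. So the actions of $B_i$ have the same payoff at $s$. Continuity extends this to $\mathcal S$.

A belief $v$ on $\mathcal S$ can be approximated by beliefs $v'$ on $\mathcal S_0$. For a close enough approximation, $\BR(v')\subseteq\BR(v)$, and $\BR(v')$ contains a minimal set.
\end{proof}

\begin{claim}\label{cl:anchor}
There is a message system $\mathcal M$ with distinguished messages $1,\dots,r$ such that, in every equilibrium, all best replies of message $i$ lie in $B_i$.
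\end{claim}

\begin{proof}[Proof of Claim~\ref{cl:anchor}]
Averaging finitely many BCWE gives a BCWE $\mu^0$ whose finite support $S$ contains the supports of all the $v_i$. Put $f_i(s)=v_i(\{s\})/\mu^0_s$. For small $\kappa\ge0$, define a message system on $(S,\mu^0)$ by
\[
\ell_i(s)=\kappa f_i(s)\quad(1\le i\le r),\qquad\ell_a(s)=\Big(1-\kappa\sum_if_i(s)\Big)y^s_a\quad(a\in A).
\]
For $\kappa>0$, the best replies of message $i$ against flows $(z^s)_s$ are the maximizers of
\begin{equation}\label{eq:test}
b\mapsto\sum_sv_i(\{s\})\,u_b(z^s,\theta_s).
\end{equation}
Suppose that the claim fails along a sequence $\kappa\downarrow0$, and take a convergent subsequence of equilibria that violate it. The limit is an equilibrium for $\kappa=0$, that is, of the recommendation system of $\mu^0$. By Lemma~\ref{le:unique}, its flows are equivalent to the $y^s$. At the limit, the maximizers of \eqref{eq:test} are therefore exactly $B_i$, for each $i$. By continuity they lie in $B_i$ far enough along the subsequence, which is a contradiction.
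\end{proof}

\begin{claim}\label{cl:retract}
There are $\beta_i\in\Delta(B_i)$ whose convex hull $Z$ satisfies $\Theta\times Z\subseteq\mathcal S$.
\end{claim}

\begin{proof}[Proof of Claim~\ref{cl:retract}]
Let $F$ be a nonempty finite subset of $\Delta(\{1,\dots,r\})$. For $\delta\in(0,1)$, define a system $\mathcal M_\delta$ with the same messages as $\mathcal M$. With probability $1-\delta$, run $\mathcal M$. With probability $\delta$, draw $\theta$ from $p$, draw $\alpha$ uniformly and independently from $F$, and send message $i$ to a fraction $\alpha_i$ of the players.

Take a convergent sequence of equilibria of $\mathcal M_\delta$ with $\delta\downarrow0$. Its limit is an equilibrium of $\mathcal M$, at which all actions outside $B_i$ are strictly suboptimal for message $i$. They remain so for small $\delta$. Hence some $\mathcal M_\delta$ has an equilibrium in which each message $i$ plays some $\beta^F_i\in\Delta(B_i)$. Its outcome is a finitely supported BCWE, so
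\[
\Big(\theta,\sum_i\alpha_i\beta^F_i\Big)\in\mathcal S_0\qquad\text{for all }\theta\in\Theta,\ \alpha\in F .
\]
Now let $F$ run through an increasing sequence of finite sets with dense union. Any limit point $(\beta_i)_i$ of $(\beta_i^F)_i$ has the required property, because $\mathcal S$ is closed.
\end{proof}

Part (1) follows from Claims~\ref{cl:ties} and~\ref{cl:retract}.

For part (2), Kakutani's theorem gives a strategy with values in $Z$ such that each $\sigma_t$ is optimal among the mixed actions in $Z$. Its flows lie in $Z$. So each message with $\ell_t\ne0$ has a belief on $\mathcal S$, and its best replies contain some $B_i$ by Claim~\ref{cl:ties}. Thus $\beta_i\in Z$ is optimal for this message among all mixed actions, and so is $\sigma_t$.

For part (3), apply part (2) to $\mathcal M$, and let $\nu$ be the outcome. Message $i$ plays an element of $Z$ supported on $B_i$. As the sets $B_j$ are disjoint, this element is $\beta_i$. If $\beta_{i,a}>0$ and $b\notin B_i$, then the term $t=i$ in \eqref{eq:slack} is positive by Claim~\ref{cl:anchor}, and the other terms are nonnegative.
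\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Take $Z$ and $\nu$ from Proposition~\ref{pr:reduction}. By part (2), the recommendation system of $\mu$ has an equilibrium with flows in $Z$. Its outcome $\mu'$ is a finitely supported BCWE, and it is equivalent to $\mu$ by Lemma~\ref{le:unique}.

Put $\mu_\eta=(1-\eta)\mu'+\eta\nu$. Its support $S\subseteq\Theta\times Z$ and its array $(y^s)_s$ do not depend on $\eta$. Let $\rho$ be the smallest positive entry of this array. Let $\delta_0>0$ be a lower bound for the numbers $D_{ab}(\nu)$ in part (3), and let $R>0$ bound all the differences $|u_a-u_b|$. Set
\[
c=\max\{R/\delta_0,\,2/\rho\},\qquad q=\lceil c/\eta\rceil,
\]
and consider the polytope
\[
\mathcal P=\big\{x\in Y^S:\ \lfloor qy^s_a\rfloor\le qx^s_a\le\lceil qy^s_a\rceil\text{ for all }s,a\big\}.
\]
Each $x\in\mathcal P$ is within $1/q$ of $(y^s)_s$ in every entry. It has the same zero entries, and its other entries are at least $\rho/2$.

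We show that each $x\in\mathcal P$ is obedient for $\mu_\eta$. If $a$ is in the support of no $\beta_i$, then $x^s_a=y^s_a=0$ for all $s$, and $D_{ab}(\mu_\eta,x)=0$. Suppose that $\beta_{i,a}>0$. If $b\in B_i$, then $D_{ab}(\mu_\eta,x)=0$ by part (1). If $b\notin B_i$, then
\[
D_{ab}(\mu_\eta,x)\ge D_{ab}(\mu_\eta)-R/q\ge\eta\delta_0-R/q\ge0 .
\]

At a vertex $x$ of $\mathcal P$, each vector $qx^s$ has at most one noninteger coordinate, since two such coordinates could be moved in opposite directions. Its coordinates sum to $q$, so they are all integers. By Carath\'eodory's theorem, $(y^s)_s$ is a convex combination of at most $|S||A|$ vertices. Theorem~\ref{th:exact} now gives (a) with at most
\[
200\,|S|^2|A|^2\Lambda(q)/\rho^2
\]
populations. Since $\Lambda(q)\le\Lambda(c+1)+\Lambda(1/\eta)$, this is at most $C\Lambda(1/\eta)$ for a constant $C$ independent of $\eta$.

Part (b) is Lemma~\ref{le:unique}. In a strictly monotone game equivalent flows are equal, which gives the last assertion.
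\end{proof}

The next corollary has the form of Theorems~5.5 and~5.9 of KST, and it allows infinite supports. Call a continuous function $\psi\colon Y\times\Theta\to\mathbb R$ \emph{admissible} if $\psi(\cdot,\theta)$ is constant on each equivalence class of state $\theta$. In a strictly monotone game, every continuous $\psi$ is admissible. In the congestion and Cournot games above, so is every continuous function of the state and of the loads or the total output. Write $\Psi(\mu)$ for the vector $\big(\int\psi(y,\theta)\,d\mu(y\mid\theta)\big)_{\theta\in\Theta}$.

\begin{corollary}\label{co:designer}
Let the game be paramonotone, let $\mu$ be any BCWE, and let $\psi$ be admissible.
\begin{enumerate}
\item[(a)] There is a constant $C$ such that, for each $\varepsilon\in(0,1)$, some direct structure with at most $C\Lambda(1/\varepsilon)$ populations has obedience as a BWE, and all its BWE outcomes $\tilde\mu$ satisfy $\|\Psi(\tilde\mu)-\Psi(\mu)\|_\infty\le\varepsilon$.
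\item[(b)] If equivalent flows always have the same payoff vector, one can also require in (a) that the ex ante total payoffs of $\tilde\mu$ and $\mu$ differ by at most $\varepsilon$.
\item[(c)] If $\Psi(\mu)$ is in the relative interior of the set of values of $\Psi$ on BCWE, then some direct structure has obedience as a BWE, and all its BWE outcomes satisfy $\Psi(\tilde\mu)=\Psi(\mu)$.
\end{enumerate}
\end{corollary}

\begin{proof}
In each state, apply Carath\'eodory's theorem to the continuous functions $\psi$, $\ip y{u(y,\theta)}$ and $y_a(u_a-u_b)$ for $a,b\in A$. This gives a finitely supported BCWE with the same $\Psi$ and the same total payoff as $\mu$. So we may assume that $\mu$ has finite support.

In Theorem~\ref{th:main}, admissibility gives $\Psi(\tilde\mu)=(1-\eta)\Psi(\mu)+\eta\Psi(\nu)$ for every BWE outcome $\tilde\mu$. Taking $\eta$ to be a small constant multiple of $\varepsilon$ proves (a).

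Under the hypothesis of (b), Lemma~\ref{le:unique} shows that two equilibria of a message system give each message the same maximal payoff. Hence they have the same ex ante total payoff. This applies to $\mu$ and $\mu'$, and to any two BWE of the structure. So the same mixture formula holds for the total payoff.

For (c), extend the segment from $\Psi(\nu)$ to $\Psi(\mu)$ slightly beyond $\Psi(\mu)$. This gives $\Psi(\mu)=(1-\eta)\Psi(\mu_1)+\eta\Psi(\nu)$ for some $\eta\in(0,1)$ and some BCWE $\mu_1$, which we may take finitely supported. Apply Theorem~\ref{th:main} to $\mu_1$.
\end{proof}

\section{Optimality of the Number of Populations}\label{se:lower}

The entry game has two actions, two states and a potential that is strictly concave on $Y$. The following bound applies to all its information structures, direct or not, and to all their equilibria.

\begin{theorem}\label{th:lower}
In Example~\ref{ex:entry}, consider an information structure with $|T|$ types in total, and let $n=|T|+2$.
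\begin{enumerate}
\item[(a)] Under the uniform prior, every BWE has expected total profit less than $V^*-(240\,n^{n+1})^{-4}$.
\item[(b)] If $\xi$ is rational with reduced denominator $q$, and $\mu^*$ is a BWE outcome, then $q\le2n^{n/2}$.
\end{enumerate}
\end{theorem}

A direct structure with $K$ populations has $n=2K+2$. By (a), a profit loss of at most $\varepsilon$ requires $K\ge(1/8-o(1))\Lambda(1/\varepsilon)$. Modifying $\mu^*$ with probability $\eta$ loses at most $2\eta$. Hence the orders in Theorem~\ref{th:main} and Corollary~\ref{co:designer}(a) are optimal. For rational $\xi\in[1/3,2/3]$, the flows of $\mu^*$ are multiples of $1/(2q)$ and are at least $1/6$. So (b) shows that the order $\Lambda(q)$ in Theorem~\ref{th:exact} is optimal too.

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Put $M=n^{n/2}$. By Hadamard's inequality, $M$ bounds the absolute determinant of any square matrix of order at most $n$ with entries in $\{-1,0,1\}$. Let $0<\delta<1/(2nM)$, and suppose that some BWE has profit at least $V^*-\delta^4$. We show that there are integers $(i,j)\ne(0,0)$ with
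\begin{equation}\label{eq:dioph}
|i|\le M,\qquad|j|\le2M,\qquad V^*|j\xi-i|\le4nM\delta .
\end{equation}

Let $X_t$ now denote the mass of type $t$ that stays out, so that $z=\sum_t\one_tX_t$. By \eqref{eq:loss}, $\E|z-z_\theta|\le\delta^2$. Call a pair $(\theta,\tau)$ \emph{good} if $|z-z_\theta|\le\delta$ there. By Markov's inequality, the other pairs have total probability at most $\delta$.

Put $G_t=\E[\one_t(\theta-z)]$. The equilibrium condition gives $X_tG_t\ge0$. The map $z\mapsto z(\theta-z)$ is $2$-Lipschitz on $[0,1]$ and $\E[z_\theta(\theta-z_\theta)]=0$, so
\[
\sum_tX_tG_t=\E[z(\theta-z)]\le2\delta^2 .
\]
If $X_t>\delta$, it follows that $0\le G_t\le2\delta$, and therefore
\begin{equation}\label{eq:type}
\big|\E[\one_t(\theta-z_\theta)]\big|\le2\delta+\delta^2\le3\delta .
\end{equation}

Consider the following homogeneous system in the $n$ unknowns $(v_t)_{t\in T},w_0,w_1$:
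\[
v_t=0\ \text{ if }X_t\le\delta,\qquad\sum_t\one_t(\tau)v_t=w_\theta\ \text{ if }(\theta,\tau)\text{ is good}.
\]
Its coefficients lie in $\{-1,0,1\}$, and the point $((X_t)_t,z_0,z_1)$ satisfies each equation up to $\delta$. Suppose that every solution has $w_1=0$. Then the coordinate $w_1$ is a linear combination of at most $n$ independent equations, with coefficients of absolute value at most $M$ by Cramer's rule. Evaluating at the point above gives $1/2\le z_1\le nM\delta$, which is false. So some solution has $w_1\ne0$. Again by Cramer's rule, the solution space is spanned by integer vectors with entries of absolute value at most $M$. Choose one of them with $w_1\neq0$.

For this solution,
\[
\E[w_\theta(\theta-z_\theta)]=\sum_tv_t\,\E[\one_t(\theta-z_\theta)]+\E\Big[\Big(w_\theta-\sum_t\one_tv_t\Big)(\theta-z_\theta)\Big].
\]
By \eqref{eq:type}, the sum on the right is at most $3nM\delta$ in absolute value. The last integrand vanishes on good pairs and is bounded by $nM$, so it contributes at most $nM\delta$. Together with \eqref{eq:ratio}, this gives \eqref{eq:dioph} with $i=w_0$ and $j=w_1-w_0$.

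For (a), we have $\xi=1/\sqrt2$ and $V^*>1/10$. Since $j^2-2i^2$ is a nonzero integer,
\[
|j\xi-i|=\frac{|j^2-2i^2|}{2|j\xi+i|}\ge\frac1{6M}.
\]
Then \eqref{eq:dioph} forces $\delta>1/(240nM^2)$. So no BWE has profit at least $V^*-\delta^4$ when $\delta=1/(240\,n^{n+1})$.

For (b), $\delta$ can be arbitrarily small. Take $4nM\delta<V^*/q$. Then $|j\xi-i|<1/q$, so $j\xi=i$ and $j\ne0$. Hence $q$ divides $j$, and $q\le2M$.
\end{proof}

\appendix
\section{List of Symbols and Acronyms}

\begin{tabular}{p{.17\textwidth}p{.76\textwidth}}
$A,\Theta,Y$ & actions, states and flow profiles\\
$B_i,\beta_i,Z$ & minimal best-reply sets, their mixed actions, and the convex hull of the $\beta_i$\\
$D_{ab}$ & slack in the obedience constraint from $a$ to $b$\\
$K,\gamma^k$ & number and sizes of the populations\\
$\ell_t,\sigma_t$ & fraction of players who receive message $t$, and their mixed action\\
$S,(y^s)_s$ & support and array of a finitely supported outcome\\
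$T,X_t$ & set of all types, and interim flow of type $t$\\
$\Lambda(x)$ & least integer $m\ge2$ with $m^m\ge x$\\
$\nu$ & BCWE that creates slack (Proposition~\ref{pr:reduction})\\
BCWE & Bayes correlated Wardrop equilibrium\\
BWE & Bayesian Wardrop equilibrium
\end{tabular}

\end{document}
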